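\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Cm}{\mathsf{C}}
\newcommand{\Vm}{\mathsf{V}}
\newcommand{\Pu}{P_{\mathrm{u}}}
\newcommand{\rs}{\rho^{\star}}
\newcommand{\sg}{\mathbf{s}}
\newcommand{\pf}{\mathsf{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{The Capacity of Irregular Repetition Slotted ALOHA\\ with Per-Slot Encoding over\\ the Adder and Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of irregular repetition slotted ALOHA (IRSA) is determined over the binary adder and Gaussian channels, for every load and every bounded degree distribution, as the threshold of a distributional recursion. The setting has $N\to\infty$ slots of $\Theta(\log N)$ symbols, $\Theta(N)$ uncoordinated users, vanishing per-user error, and replicas that may be encoded differently in each slot. The converse covers all codebooks and decoders. With spatial coupling, a polynomial-time decoder approaches this capacity at any fixed target error probability. Identical replicas in randomly hashed positions attain the same threshold under optimum decoding when the payload is at most $(1-\delta)\log_2N$ bits, $\delta>0$. We also show that the BCH-based scheme of Paolini, Valentini, Tralli and Chiani supports any load, given hashed positions and enough replicas. This disproves their converse for optimum decoding.
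\end{abstract}

\section{Introduction}

Random access protocols are usually analyzed by counting collisions, and multiple access codes by counting bits. Joining the two views is an old problem \cite{Gallager}, which massive machine-type traffic has made pressing again \cite{Chen,Polyanskiy}. It is particularly relevant to irregular repetition slotted ALOHA (IRSA) \cite{Liva}, where each user sends replicas of its packet in a few random slots and the receiver applies successive interference cancellation (SIC).

Paolini, Valentini, Tralli and Chiani \cite{PVTC} described IRSA at symbol level over the binary adder channel (BAC), using the BCH-based codebooks of Bar-David, Plotnik and Rom (BPR) \cite{BPR}. They obtained a sum rate achievable by SIC, stated a converse for optimum decoding, and asked for converses that capture the degree distribution and for extensions to noisy channels. Ngo, Graell i Amat and Durisi \cite{Ngo} improved the achievable rate for short payloads by pruning lists of candidate packets. Tralli and Paolini \cite{TP} treated the Gaussian channel. Their converse, like that of \cite{SPL}, concerns SIC with a bounded number of packets decoded per slot. To our knowledge, the rate that IRSA supports with an unrestricted receiver has remained unknown on both channels.

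In this paper we determine this rate, in the asymptotic regime of \cite{PVTC}, when each replica may be encoded separately (Theorems~\ref{th:ach} and~\ref{th:conv}). It is the threshold of a recursion in which a collided slot gives partial information about each of its packets. A spatially coupled scheme approaches it in polynomial time (Theorem~\ref{th:poly}). With randomly hashed positions, identical replicas lose nothing for short payloads. For regular degrees and any payload in this regime, they lose $o(1)$ bits per channel use as the mean number $\lambda$ of replicas per slot grows (Theorem~\ref{th:large}). The sum rate over the BAC is then $\frac12\log_2(\pi e\lambda/2)+o(1)$. The BPR scheme itself also reaches unbounded sum rates, so the converse in \cite[Th.~2]{PVTC}, which keeps them below one bit, does not hold (Corollary~\ref{cor:bpr}).

Several tools are borrowed. The underlying graph problem is a submodular version of load balancing \cite{Hajek}. Fixed-point formulas for load balancing and orientability were obtained in \cite{AS,DA,Lelarge}, and these are the closest precedents for ours. Threshold saturation was established in \cite{KRU} and applied to collision channels in \cite{LPLC,SPL}. We adapt the potential method of \cite{Yedla} and, as in \cite{GMU}, use coupling to prove a statement about the uncoupled system. Decoding by tests on all subsets follows \cite{SC,Polyanskiy}.

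\section{IRSA over Additive Channels}\label{sec:model}

\subsection{Access Protocol}

A frame has $N$ slots of $n$ symbols. There are $K=aN$ users, each active independently with probability $G/a$, so that $G$ is the load. An active user $i$ has a message $W_i$ uniform on $\{1,\dots,M/K\}$, and an idle user has $W_i=0$. A \emph{packet} is one of the $M$ pairs $v=(i,w)$ with $w\neq0$. The set of transmitted packets is $\W$.

User $i$ has a seed $\Omega_i$, possibly constant, which the receiver knows. The seeds are independent of each other and of the messages. An \emph{access rule} assigns to packet $(i,w)$ a set of slots $\sigma(i,w)$, which may depend on $\Omega_i$. We require that, for each active user, $\sigma(i,W_i)$ has size $d$ with probability $\Lambda_d$ and is uniform given its size. Here $\Lambda(x)=\sum_{d=2}^{\bar d}\Lambda_dx^d$ is the IRSA distribution, and we put $\lambda=G\Lambda'(1)$.

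One example is the deterministic rule of \cite[App.]{PVTC}, under the divisibility conditions given there. Another is the \emph{hashed rule}, in which the $M$ sets $\sigma(v)$ are independent and identically distributed (i.i.d.).

A packet $v\in\W$ sends a word $c_j(v)$ of length $n$ in each slot $j\in\sigma(v)$. The words may depend on the user's seed. Replicas are \emph{identical} if $c_j(v)=c(v)$ for all $j$. We write $c_j(A)=\sum_{v\in A}c_j(v)$, and $\W_j$ for the packets transmitted in slot $j$.

The receiver knows the codebooks and the seeds, but not the active users. Its per-user error probability is
\[
\Pu=\frac1{GN}\sum_{i=1}^K\Pr(\hat W_i\neq W_i).
\]
Logarithms are to base $2$. We fix $a$, $G$, $\Lambda$ and let $N\to\infty$ with
\begin{equation}\label{eq:regime}
\frac{\log(M/K)}n\to\rho,\qquad \frac{\log N}n\to\kappa,
\end{equation}
where $0<\rho,\kappa<\infty$. The average sum rate tends to $G\rho$ bits per channel use. We call $\rho$ \emph{achievable} if $\Pu\to0$ for some codebooks and decoder. ``W.h.p.'' means with probability tending to one.

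\subsection{Channel Models}

The output of slot $j$ is $Y_j=c_j(\W_j)+Z_j$. Over the BAC, words lie in $\{0,1\}^n$ and $Z_j=0$. Over the Gaussian channel, each word satisfies $\|c\|^2\le nP$ and the noise symbols are i.i.d.\ standard normal. The \emph{slot function} is, respectively,
\begin{equation}\label{eq:f}
f(l)=H\big(\mathrm{Bin}(l,\tfrac12)\big),\qquad f(l)=\tfrac12\log(1+lP).
\end{equation}
Both are nondecreasing with $f(0)=0$. Both are concave, because $f(l+1)-f(l)$ is the information about one input in the presence of $l$ interferers.

Let $Q_0$ be uniform on $\{0,1\}^n$, respectively $\mathcal N(0,PI_n)$. Let $Q$ be $Q_0$ conditioned on the input constraint. The constraint has probability at least $1/2$, so $Q\le2Q_0$. Let $p_l$ be the density (the mass function, for the BAC) of $X_1+\dots+X_l+Z$ with $X_i$ i.i.d.\ from $Q_0$. For $X_i$ i.i.d.\ from either $Q_0$ or $Q$,
\begin{gather}
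\E\,p_b(y-X_1-\dots-X_l)\le2^lp_{b+l}(y),\label{eq:conv}\\
\frac1n\log\frac{p_0(Z)}{p_l(X_1+\dots+X_l+Z)}\to f(l)\label{eq:lln}
\end{gather}
in probability, the latter by the law of large numbers.

\section{A Rate Evolution for IRSA}\label{sec:evol}

In this section $f$ is any nondecreasing concave function on the nonnegative integers with $f(0)=0$.

\subsubsection{Excess of a set of users}
Consider the bipartite graph joining the active users to their slots. For a set $S$ of active users, let $l_j(S)$ be the number of them adjacent to slot $j$, and put
\[
F(S)=\sum_jf(l_j(S)),\qquad g_\rho(S)=\rho|S|-F(S).
\]
Thus $g_\rho(S)$ is the excess of what $S$ sends over what its slots can carry. Since $F$ is submodular, the maximizers of $g_\rho$ are closed under union. We call the largest one the \emph{critical set} $S^*$.

\subsubsection{Recursion on trees}
For $\mathbf x=(x_1,\dots,x_l)$ and $b\in\{0,1\}$, define
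\begin{align*}
\Psi_b(\mathbf x)&=\max_{A\subseteq\{1,\dots,l\}}\Big\{\sum_{i\in A}x_i-f(|A|+b)\Big\},\\
y(\mathbf x)&=\Psi_0(\mathbf x)-\Psi_1(\mathbf x)\in[0,f(1)].
\end{align*}
Nonpositive entries of $\mathbf x$ do not affect these values.

Let $\Tr$ be a finite tree of users and slots, rooted at a user. Each slot sends $y(\mathbf x)$ to its parent, where $\mathbf x$ lists the values from its children. Each user sends $x=(\rho-\Sigma)^+$, where $\Sigma$ is the sum of the values from its children. By induction, $\rho-\Sigma$ is the maximum of $g_\rho$ on the user's subtree with the user included, minus the maximum with it excluded. Hence the root lies outside the critical set $S^*_\Tr$ of $\Tr$ if and only if $\Sigma>\rho$ at the root.

An active user is \emph{$\ell$-resolved} if its neighborhood of radius $2\ell$ is a tree with this property.

\subsubsection{Threshold}
For a law $\mu$ on $[0,\rho]$, let $\mathbf x$ have a $\mathrm{Poisson}(\lambda)$ number of i.i.d.\ entries from $\mu$, and let $\Cm\mu$ be the law of $y(\mathbf x)$. For a law $\nu$ on $[0,f(1)]$, let $\Vm\nu$ be the law of $(\rho-y_1-\dots-y_{D'-1})^+$. Here the $y_i$ are i.i.d.\ from $\nu$ and $\Pr(D'=d)=d\Lambda_d/\Lambda'(1)$.

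A \emph{fixed point} is a pair $(\mu,\nu)$ with $\nu=\Cm\mu$ and $\mu=\Vm\nu$. With $D\sim\Lambda$, $x\sim\mu$ and all variables independent, define the loss and the potential by
\begin{align*}
q(\nu)&=\Pr(y_1+\dots+y_D\le\rho),\\
U(\mu,\nu)&=\E\Psi_0(\mathbf x)+G\,\E\Big(\rho-\sum_{i=1}^Dy_i\Big)^+-\lambda\,\E(x-y_1)^+.
\end{align*}
The \emph{rate threshold} is
\begin{multline}\label{eq:thr}
\rs=\inf\{\rho>0:\text{some fixed point has}\\ q(\nu)>0\text{ and }U(\mu,\nu)\ge0\}.
\end{multline}
It depends only on $\Lambda$, $G$ and $f$. We write $\rs(f)$ when $f$ must be specified.

\begin{example}
Take $f(l)=\min\{l,T\}$, $\rho=1$ and laws on $\{0,1\}$. Then $y=1$ exactly when fewer than $T$ entries of $\mathbf x$ equal $1$. The map $\Cm\Vm$ acts on $p=\nu(\{0\})$ as $p\mapsto\Pr(\mathrm{Poisson}(G\Lambda'(p))\ge T)$, which is the SIC recursion used in \cite{PVTC}. In general, one may think of $2^{nx}$ as the size of a list of candidate messages, which a slot shortens by a factor $2^{ny}$.
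\end{example}

\subsubsection{Spatial coupling}
The \emph{$(\omega,L)$-coupled scheme} has $L+\omega-1$ frames and $L$ groups of $K$ users. Group $k$ follows an access rule with distribution $\Lambda$ over the $\omega N$ slots of frames $k,\dots,k+\omega-1$. The sum rate is $G\rho L/(L+\omega-1)$, and $\Pu$ is normalized by $LGN$.

The following lemma, proved in the Appendix, connects \eqref{eq:thr} with the random graph.

\begin{lemma}\label{lem:graph}
(a) In the uncoupled scheme, $N^{-1}\max_Sg_\rho(S)$ converges in probability and in mean to a constant $\Phi(\rho)$. We have $\Phi(\rho)=0$ for $\rho\le\rs$ and $\Phi(\rho)>0$ for $\rho>\rs$.

(b) Let $\rho<\rs$. In the $(\omega,L)$-coupled scheme, as $N\to\infty$ and then $\ell\to\infty$, the probability that a given active user is not $\ell$-resolved has upper limit at most
\[
\varepsilon_\omega=\frac{\Lambda'(1)\,\rho}{\omega\,(\rs-\rho)}.
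\]
\end{lemma}

\section{Results}\label{sec:results}

From now on the channel is the BAC or the Gaussian channel, $f$ is given by \eqref{eq:f}, and \eqref{eq:regime} holds. Theorems~\ref{th:ach}(i) and~\ref{th:conv} together show that the sum capacity is $G\rs(f)$ for every access rule. We start with achievability.

\begin{theorem}\label{th:ach}
(i) For every access rule, every $\rho<\rs(f)$ is achievable.

(ii) Let $\tilde f(l)=\min\{f(l),\kappa l\}$. With the hashed rule, every $\rho<\rs(\tilde f)$ is achievable with identical replicas. Over the BAC, if $2^{n-1}\le M\le 2^n$, this holds for any assignment of distinct words to the packets. Moreover,
\begin{equation}\label{eq:min}
\rs(\tilde f)\ge\min\{\rs(f),\kappa\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
In case (i), draw all words $c_j(v)$ independently from $Q$, let $\mathcal F$ denote the seeds, and put $\phi=f$. In case (ii), draw the words $c(v)$ independently from $Q$ or use the given distinct words, let $\mathcal F$ denote the words, and put $\phi=\tilde f$.

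Let $\sg(v)$ be the signal of packet $v$ over the whole frame, and $\sg(A)=\sum_{v\in A}\sg(v)$. In both cases, given $\mathcal F$, the $M$ signals are independent of each other and of $\W$. Let $\pf_A$ be the density of $\sg(A)+Z$ given $\mathcal F$, where $Z=(Z_j)$.

Fix $\rho<\rho'<\rs(\phi)$ and $\xi>0$. The decoder looks for a set $B$ of at least $(G-\xi)N$ packets such that
\begin{equation}\label{eq:test}
\pf_\emptyset(Y-\sg(B))>2^{n\rho'|A|}\,\pf_A(Y-\sg(B\setminus A))
\end{equation}
for all $A\subseteq B$ with $|A|\ge\xi N$. It assigns to each user its packet in $B$ if there is exactly one, and $0$ otherwise.

\emph{False packets.} Fix $B$ and let $A=B\setminus\W$. Given $\mathcal F$, $\W$, the transmitted signals and $Z$, the left side of \eqref{eq:test} has mean $\pf_A(Y-\sg(B\setminus A))$. By Markov's inequality, \eqref{eq:test} holds with probability at most $2^{-n\rho'|A|}$. The probability that some $B$ with $|B\setminus\W|\ge\xi N$ passes is therefore at most
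\[
2^K\sum_{t\ge\xi N}\Big(\frac{eM}{\xi N}\,2^{-n\rho'}\Big)^t\to0,
\]
since $M/N=2^{n(\rho+o(1))}$. As $|\W|/N\to G$ in probability, w.h.p.\ every set that passes satisfies
\begin{equation}\label{eq:close}
|B\setminus\W|\le\xi N,\qquad|\W\setminus B|\le3\xi N.
\end{equation}

\emph{The transmitted set.} We show that $B=\W$ passes w.h.p. For $A\subseteq\W_j$, including $A=\emptyset$, define
\[
\imath_j(A)=\log\frac{p_0(Z_j)}{\hat p(c_j(A)+Z_j)},
\]
where $\hat p=p_{|A|}$ in case (i), and in case (ii)
\[
\hat p(y)=\sum_{A'\subseteq\W}N^{-|A'|}p_0(y-c(A')).
\]
Uniformly over $S\subseteq\W$,
\begin{equation}\label{eq:factor}
\log\frac{\pf_\emptyset(Z)}{\pf_S(\sg(S)+Z)}\ge\sum_j\imath_j(S\cap\W_j)-O(N).
\end{equation}
In case (i) this follows from \eqref{eq:conv}. In case (ii), $\pf_S$ is an average over the placements of the packets of $S$. A placement is determined by the subsets $A'_j\subseteq S$ that it puts in the slots. Since $\binom Nd\ge(N/d)^d$, its probability is at most $\bar d^{\,\bar dK}\prod_jN^{-|A'_j|}$. Summing over all $(A'_j)$ gives $\pf_S(y)\le\bar d^{\,\bar dK}\prod_j\hat p(y_j)$, which is \eqref{eq:factor}.

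The expected number of pairs $(j,A)$ with $A\subseteq\W_j$ and $|A|=l$ is at most $N\lambda^l/l!$. We claim that, for fixed $l$ and $\gamma>0$, only $o(N)$ of them in expectation have
\begin{equation}\label{eq:bad}
\imath_j(A)<n(\phi(l)-2\gamma).
\end{equation}
In case (i) this is \eqref{eq:lln}. In case (ii), any $t$ distinct packets are all transmitted with probability at most $(GN/M)^t$. Hence, for either choice of words and any function $\psi\ge0$,
\begin{multline}\label{eq:campbell}
\E\sum\psi(c(v_1),\dots,c(v_t))\\ \le(2GN)^t\,\E\psi(X_1,\dots,X_t),
\end{multline}
where the sum runs over distinct $v_1,\dots,v_t\in\W$ and the $X_i$ are i.i.d.\ from $Q_0$. Also, $l$ given packets all use slot $j$ with probability $(\Lambda'(1)/N)^l$, independently of $\W$, the words and the noise. Now write
\[
\hat p(c(A)+Z_j)=\sum_{A_1\subseteq A}N^{|A_1|-l}\,r(c(A_1)+Z_j),
\]
with $r(z)=\sum_{A'\subseteq\W\setminus A}N^{-|A'|}p_0(z-c(A'))$. Put $z=c(A_1)+Z_j$ and $t=|A_1|$.

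Apply \eqref{eq:campbell} to the packets of $A\cup A'$. Under $Q_0$ the vector $z$ has density $p_t$ and is independent of $c(A')$, so $p_0(z-c(A'))/p_t(z)$ has mean at most $1$. The sum over $A'$ contributes a factor at most $e^{2G}$. Hence the sum of $r(z)/p_t(z)$ over all $(j,A,A_1)$ has mean $O(N)$. By Markov's inequality, and by \eqref{eq:lln} with \eqref{eq:campbell}, all but $o(N)$ pairs in expectation satisfy
\[
r(z)\le n\,p_t(z)\le n\,p_0(Z_j)\,2^{-n(f(t)-\gamma)}
\]
for every $A_1$. For these pairs,
\[
\imath_j(A)\ge n\min_{0\le t\le l}\{\kappa(l-t)+f(t)\}-\gamma n-o(n).
\]
By concavity the minimum is $\tilde f(l)$, which proves the claim.

The total mass of $\hat p$ is at most $(1+1/N)^K\le e^a$. Averaging over $Z_j$ alone thus gives $\E(-\imath_j(A))^+\le\E2^{-\imath_j(A)}\le e^a$. Consider
\[
\Delta=\sum_j\sum_{A\subseteq\W_j}\big(n\phi(|A|)-\imath_j(A)\big)^+.
\]
A term is at most $2\gamma n$ unless \eqref{eq:bad} holds, and it is always at most $n\phi(|A|)+(-\imath_j(A))^+$. The claim and dominated convergence in $l$ give $\E\Delta=o(nN)$.

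By Lemma~\ref{lem:graph}(a) for $\phi$, w.h.p.\ the right side of \eqref{eq:factor} is at least $n\rs(\phi)|S|-o(nN)$ for all $S$ simultaneously. This exceeds $n\rho'|S|$ when $|S|\ge\xi N$, so $\W$ passes.

By \eqref{eq:close}, $\limsup\Pu\le4\xi/G$. As $\xi$ is arbitrary, the decoder minimizing $\Pu$ has $\Pu\to0$ on average over the words, and hence for some choice of them.

\emph{Proof of \eqref{eq:min}.} Given $S$, let $R\subseteq S$ consist of the users adjacent to a slot with $\kappa l_j(S)<f(l_j(S))$. Those slots contain no user of $S\setminus R$, so
\[
\sum_j\tilde f(l_j(S))\ge\kappa|R|+F(S\setminus R).
\]
By Lemma~\ref{lem:graph}(a) for $f$, w.h.p.\ this is at least $\min\{\kappa,\rs(f)\}|S|-o(N)$ for all $S$. The same lemma for $\tilde f$ gives \eqref{eq:min}.
\end{IEEEproof}

This decoder searches exponentially many sets. With coupling, a local search is enough, even though the receiver does not know the graph of the active users.

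\begin{theorem}\label{th:poly}
Fix $\rho<\rs(f)$, $\omega$, $L$ and $\xi>0$. For every $(\omega,L)$-coupled scheme there are slot-dependent codebooks, and a decoder using a number of arithmetic operations polynomial in $N$, such that $\limsup\Pu\le\varepsilon_\omega+\xi$. The decoder is given the tables of $\sigma(v)$ and $c_j(v)$, and the degree of the polynomial depends on the fixed parameters.
\end{theorem}

\begin{IEEEproof}
Draw all words independently from $Q$. By Lemma~\ref{lem:graph}(b) there are constants $\ell$ and $J$ such that, for large $N$, an active user is $\ell$-resolved by a tree of at most $J$ nodes with probability at least $1-\varepsilon_\omega-\xi$.

Take any user-rooted tree $\Tr$ of at most $J$ nodes whose root lies outside $S^*_\Tr$. Mark each slot with $b_j=l_j(S^*_\Tr)$, delete the users in $S^*_\Tr$, and keep the component of the root. Call the result a \emph{template}. The deleted users will be treated as noise. There are finitely many such trees, and $S^*_\Tr$ is the largest maximizer. Hence there is $\gamma>0$ such that, in each tree, every nonempty $S$ disjoint from $S^*_\Tr$ satisfies
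\begin{equation}\label{eq:gap}
\sum_j\big[f(b_j+l_j(S))-f(b_j)\big]\ge\rho|S|+2J\gamma.
\end{equation}

An \emph{embedding} maps the users of a template to distinct packets and its slots to distinct slots, so that $j\in\sigma(v)$ along each edge. Let $B_j$ be the set of packets it makes adjacent to $j$. The embedding \emph{passes} if, for each of its slots and each nonempty $A\subseteq B_j$,
\begin{multline}\label{eq:local}
p_{b_j}(Y_j-c_j(B_j))>2^{n[f(b_j+|A|)-f(b_j)-\gamma]}\\ \times p_{b_j+|A|}(Y_j-c_j(B_j\setminus A)).
\end{multline}
The decoder accepts the root packet of every embedding that passes. It assigns to each user its accepted packet if there is exactly one, and $0$ otherwise. There are $O(M^J)$ embeddings, and $M$ is polynomial in $N$ by \eqref{eq:regime}.

If a user is $\ell$-resolved by a tree of at most $J$ nodes, its true neighborhood gives an embedding. This embedding passes w.h.p.\ by \eqref{eq:lln}.

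It remains to count accepted packets outside $\W$. The number of packets $v$ with $j\in\sigma(v)$, divided by $M/K$, is a sum over users of independent $[0,1]$-valued variables with total mean $O(1)$. So is $|\W_j|$. By the Chernoff bound, w.h.p.\ both are at most $\log N$ for every $j$. Condition on seeds and messages with this property.

In an embedding with a false root, let $S$ be the set of template users joined to the root by a path whose users all carry false packets. Keep only $S$, the slots adjacent to $S$, and the other users of those slots. These other users carry transmitted packets. Fix the template and $S$, and choose the images from the root downward. There are $LM$ choices for the root and at most $\bar d$ for each slot. There are at most $(M/K)\log N$ choices for each further user of $S$, and at most $\log N$ for each other user. The total is $O(N\log^JN)(M/K)^{|S|}$.

The false words are independent of $Y$, of the transmitted words and of each other. Apply \eqref{eq:conv} and Markov's inequality in each slot, taking for $A$ the false packets there. By \eqref{eq:gap}, all these tests \eqref{eq:local} hold with probability $O(2^{-n(\rho|S|+J\gamma)})$. The expected number of accepted false packets is thus $O(N\log^JN)\,2^{-n(J\gamma-o(1))}=o(N)$. The bound on $\Pu$ holds on average over the words, and hence for some choice of them.
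\end{IEEEproof}

\begin{remark}
Taking $\omega$ and then $L$ large, Theorem~\ref{th:poly} reaches any sum rate below $G\rs(f)$ at any fixed target error probability.
\end{remark}

We now turn to the converse. Revealing the graph to the receiver would not suffice, since the positions of the replicas can carry $\Theta(\log N)$ bits of each message. We use the symmetry of the graph instead.

\begin{theorem}\label{th:conv}
For every access rule, all codebooks and every decoder, $\Pu\to0$ implies $\rho\le\rs(f)$.
\end{theorem}

\begin{IEEEproof}
Let $S$ be the critical set at rate $\rho$, and let $Y^S_j$ be $Y_j$ minus the words of the users outside $S$. Write $h$ for entropy over the BAC and for differential entropy over the Gaussian channel. Put $W=(W_i)$ and $\Omega=(\Omega_i)$. Fano's inequality, applied to each user, gives
\[
I(W;Y|\Omega)\ge GN\log(M/K)-o(nN).
\]
Let $\Xi$ consist of the set of active users, the set $S$, and the messages outside $S$. Then
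\begin{align*}
H(\Xi)&\le2K+(GN-\E|S|)\log(M/K),\\
I(W;Y|\Omega)&\le H(\Xi)+I(W;Y^S|\Xi,\Omega).
\end{align*}
Dropping the conditioning in $h(Y^S|\Xi,\Omega)$, we obtain
\begin{equation}\label{eq:fano}
n\rho\,\E|S|\le\sum_j\big[h(Y^S_j)-h(Z_j)\big]+o(nN).
\end{equation}

Fix $j$, and list the users of $S$ adjacent to $j$ in random order. Let $\Theta$ record their number $l$, their degrees, and whether their slot sets are disjoint outside $j$. Disjointness fails with probability $O(1/N)$. Since $l\le|\W_j|$, which is binomial with mean $\lambda$, we have $H(\Theta)=O(1)$. Thus $h(Y^S_j)\le h(Y^S_j|\Theta)+O(1)$.

Fix a value of $\Theta$ with disjoint slot sets. The law of the graph is invariant under relabeling users and slots, and the definition of $S$ does not use labels. Hence the list of pairs (user, slot set) is uniform over all lists compatible with $\Theta$. It is therefore within $o(1)$ in total variation of a list of $l$ independent pairs. Given the graph, the words of different users are independent, and the law of each depends only on its pair. So the $l$ words sent in slot $j$ are within $o(1)$ in total variation of $l$ independent admissible words.

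Over the BAC, a sum of $l$ independent Bernoulli variables has entropy at most $H(\mathrm{Bin}(l,\frac12))$ \cite{SO}. Each symbol of $Y^S_j$ then has conditional entropy at most $f(l)+o(1)$. Over the Gaussian channel the words have norm at most $\sqrt{nP}$, so the conditional covariance of $Y^S_j$ has trace at most $n(1+lP+o(1))$. In both cases the conditional entropy of $Y_j^S$ exceeds $h(Z_j)$ by at most $n(f(l)+o(1))$.

For every value of $\Theta$, this excess is at most $n\log(l+1)$, respectively $\frac n2\log(1+l^2P)$. Both are $O(nl)$, and $\E|\W_j|^2=O(1)$. Averaging over $\Theta$ gives, uniformly in $j$,
\[
h(Y^S_j)-h(Z_j)\le n\,\E f(l_j(S))+o(n).
\]
Now \eqref{eq:fano} yields $\E g_\rho(S)\le o(N)$. Thus $\Phi(\rho)=0$, and Lemma~\ref{lem:graph}(a) gives $\rho\le\rs(f)$.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{th:conv} covers identical replicas, and also private randomness, since the receiver may ignore the seeds. By \eqref{eq:min}, when $\rho<\kappa$ identical hashed replicas succeed if $\rho<\rs(f)$ and fail if $\rho>\rs(f)$.
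\end{remark}

For regular degrees and crowded slots the threshold has a closed form.

\begin{theorem}\label{th:large}
Let $\Lambda(x)=x^d$, and fix $\kappa$ and $P$. As $\lambda=Gd\to\infty$, uniformly in $d\ge2$, both $G\rs(f)$ and $G\rs(\tilde f)$ equal
\[
\tfrac12\log(\pi e\lambda/2)+o(1)\quad\text{or}\quad\tfrac12\log(1+\lambda P)+o(1)
\]
over the BAC or the Gaussian channel, respectively.
\end{theorem}

\begin{IEEEproof}
Taking for $S$ all active users, Lemma~\ref{lem:graph}(a) and Jensen's inequality give $G\rs(\tilde f)\le G\rs(f)\le f(\lceil\lambda\rceil)$.

Call $S$ \emph{small} if $\tau=d|S|/N\le\lambda^{-3}$. Let $\theta=1/4$ for $d\le3$ and $\theta=1/2$ for $d\ge4$, so that $(1-\theta)d-1\ge d/4$. Place the replicas of $s$ users one at a time. Each lands in an already used slot with conditional probability at most $2\tau$. For large $\lambda$, the expected number of small sets of size $s$ that occupy at most $\theta ds$ slots is therefore at most
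\[
\frac{(GN)^s}{s!}2^{ds}(2\tau)^{(1-\theta)ds}\le\big[e\lambda(4\tau^{1/4})^d\big]^s\le\big[16e\lambda\sqrt\tau\big]^s.
\]
The last bracket is at most $1/2$, and it tends to $0$ as $N\to\infty$ for fixed $s$. Summing over $s$, w.h.p.\ every nonempty small $S$ satisfies
\begin{equation}\label{eq:expand}
|\{j:l_j(S)>0\}|>\theta d|S|.
\end{equation}

Let $l_0=\lceil\lambda+\lambda^{2/3}\rceil$. For large $\lambda$ we have $\tilde f(l_0)=f(l_0)\le\tilde f(1)l_0/4$. By \eqref{eq:expand}, small sets then satisfy $\sum_j\tilde f(l_j(S))\ge d|S|f(l_0)/l_0$.

For large $\lambda$ we also have $\lambda\Pr(\mathrm{Poisson}(\lambda)\ge l_0)<\lambda^{-4}$. So w.h.p.\ at most $\lambda^{-4}N$ replicas lie in slots with more than $l_0$ replicas. A set that is not small has at least $(1-1/\lambda)d|S|$ replicas in the other slots, where $\tilde f(l)\ge lf(l_0)/l_0$ by concavity. Lemma~\ref{lem:graph}(a) now gives
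\[
G\rs(\tilde f)\ge(\lambda-1)f(l_0)/l_0=f(l_0)-o(1).
\]
Finally, $H(\mathrm{Bin}(l,\frac12))=\frac12\log(\pi el/2)+o(1)$.
\end{IEEEproof}

We apply these results to the IRSA-BPR scheme of \cite{PVTC}. Its replicas are identical. Its words are columns of the parity-check matrix of a $T$-error-correcting BCH code of length $2^m-1$, followed by a symbol $1$. Here $m=\frac1\epsilon\log K$ with $0<\epsilon<1$, and all but at most $K$ columns are used. The sum rate tends to $(1-\epsilon)G/T$.

\begin{corollary}\label{cor:bpr}
Consider IRSA-BPR over the BAC with the hashed rule and optimum decoding.

(a) Let $T=1$ and $\epsilon>1/2$. For every $\Lambda$ and $G$, we have $\Pu\to0$ if $1-\epsilon<\rs(f)$, and $\Pu\not\to0$ if $1-\epsilon>\rs(f)$.

(b) For every $T$, $\epsilon$ and $G$, if $\Lambda(x)=x^d$ with $d$ large enough, then the whole set $\W$ is decoded correctly w.h.p.
\end{corollary}

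\begin{IEEEproof}
The first $m$ symbols of the words are distinct nonzero field elements, and $M\ge2^{m-1}$ for large $K$. Theorem~\ref{th:ach}(ii) applies to these symbols with $n=m$, $\kappa=\epsilon$ and $\rho=1-\epsilon$. For $T=1$ the full length $m+1$ gives the same $\kappa$ and $\rho$. Part (a) follows from \eqref{eq:min} and Theorem~\ref{th:conv}.

For (b), use Theorem~\ref{th:large} to choose $d\ge4$ so that $\rs(\tilde f)>1-\epsilon$ and \eqref{eq:expand} holds w.h.p. Run the decoder of Theorem~\ref{th:ach} with $3\xi d\le\lambda^{-3}$, requiring in addition that $\sg(B)=Y$ on all symbols. The set $\W$ still passes.

By \eqref{eq:close}, $S=\W\setminus B$ is small, and $\sg(S)=\sg(B\setminus\W)$. If $S\neq\emptyset$, then \eqref{eq:expand} with $\theta=1/2$ gives a slot containing exactly one packet of $S$. The final symbol shows that this slot also contains exactly one packet of $B\setminus\W$. These two packets have the same word, which is impossible. Hence $S=\emptyset$, and the final symbols force $B=\W$.
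\end{IEEEproof}

\begin{remark}
Theorem~2 of \cite{PVTC} is stated for any access protocol, and implies $G\le T$ whenever the decoding error probability vanishes. Corollary~\ref{cor:bpr}(b) contradicts it. The argument in \cite{PVTC} allows each slot at most $T$ linear equations and requires as many equations as unknown words. But the unknowns are discrete, and a sum of $l$ binary symbols can carry about $\frac12\log l$ bits. The achievability theorem of \cite{PVTC} and the SIC bound of \cite{SPL} are unaffected.
\end{remark}

\begin{example}
The capacity depends on more than the efficiency $1/\Lambda'(1)$. Let $d_0$ be the smallest degree, and fix $l$. W.h.p.\ there are $\Theta(N)$ disjoint groups of $l$ users of degree $d_0$ sharing a slot. Each group has $F\le f(l)+l(d_0-1)f(1)$. Since $F$ is subadditive and $f(l)/l\to0$, Lemma~\ref{lem:graph}(a) gives
\[
\rs(f)\le(d_0-1)f(1).
\]
Over the BAC at $G=1$, the distribution $\frac12x^2+\frac12x^{2d-2}$ therefore has sum capacity at most $1$. The distribution $x^d$ has the same efficiency and sum capacity $\frac12\log(\pi ed/2)+o(1)$.
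\end{example}

\section{Conclusion}

With per-slot encoding and slots of logarithmic length, the sum capacity of IRSA over the adder and Gaussian channels is $G\rs(f)$, and spatial coupling approaches it in polynomial time. Two questions remain open. For identical replicas with $\rho\ge\kappa$, we have only placed the threshold between $\rs(\tilde f)$ and $\rs(f)$. Also, the polynomial in Theorem~\ref{th:poly} may have a very large degree, and a practical decoder following the same recursion would be of interest.

\section*{Appendix}

This appendix proves Lemma~\ref{lem:graph}. We use the standard local convergence of sparse random graphs \cite{RU,Liva}. For each fixed radius, the empirical law of the neighborhoods of active users converges in probability to that of a random tree. In this tree the root has $D$ slots, each slot has $\mathrm{Poisson}(\lambda)$ further users, and each other user has $D'-1$ further slots. Seen from a slot, the root has $\mathrm{Poisson}(\lambda)$ users. The coupled graph has the same limit away from its two ends.

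\emph{Step 1: The limit $\Phi$ exists.} We use the Lov\'asz extension \cite{Lovasz}. For $z\in[0,1]^l$ with decreasing rearrangement $z_{(1)},\dots,z_{(l)}$, put
\[
\hat f(z)=\sum_{i=1}^l\big(f(i)-f(i-1)\big)z_{(i)}.
\]
The increments of $f$ are nonincreasing, so this is the maximum of the same sum over all orderings. Thus $\hat f$ is convex, and it is $f(1)$-Lipschitz in the $1$-norm. Given values $z_u\in[0,1]$ on the active users, let $z_{\partial j}$ list those adjacent to $j$, and put
\[
\hat g_\rho(z)=\rho\sum_uz_u-\sum_j\hat f(z_{\partial j})=\int_0^1g_\rho(\{u:z_u>s\})\,ds.
\]
This function is concave and has the same maximum as $g_\rho$.

A supergradient $\nabla(z)$ is obtained by charging each user, in each of its slots, the increment of $f$ at its rank, averaged over ties. It satisfies $|\nabla_u|\le\Gamma:=\rho+\bar df(1)$ and $\hat g_\rho(z)=\sum_uz_u\nabla_u(z)$. Start from $z^0=0$, and let $z^{i+1}$ be $z^i+\eta\nabla(z^i)$ clipped to $[0,1]$, with $\eta=1/(\Gamma\sqrt t)$. For a maximizer $z^*$,
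\begin{multline*}
\|z^{i+1}-z^*\|^2\le\|z^i-z^*\|^2\\-2\eta\big(\hat g_\rho(z^*)-\hat g_\rho(z^i)\big)+\eta^2\Gamma^2K.
\end{multline*}
Summing over $i<t$, the average $\bar z$ of $z^0,\dots,z^{t-1}$ satisfies
\[
0\le\max_Sg_\rho(S)-\hat g_\rho(\bar z)\le\Gamma K/\sqrt t.
\]
Each term $\bar z_u\nabla_u(\bar z)$ is a bounded function of the unlabeled neighborhood of $u$ of radius $2t+2$. Hence $\hat g_\rho(\bar z)/N$ converges in probability to a constant $\Phi_t$. It follows that $\Phi_t$ has a limit $\Phi(\rho)$, and that the bounded variable $N^{-1}\max_Sg_\rho(S)$ converges to it.

The function $\Phi$ is continuous and nondecreasing. It vanishes at $0$ and is positive for $\rho>\bar df(1)$. Let $\rho_0$ be its largest zero. We must show that $\rho_0=\rs$.

\emph{Step 2: A bound for fixed points.} We prove that every fixed point at rate $\rho$ satisfies
\begin{equation}\label{eq:energy}
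U(\mu,\nu)+(\rho_0-\rho)\,G\,q(\nu)\le0.
\end{equation}
Give a slot a $\mathrm{Poisson}(\lambda)$ number of users. Let their values $\tilde x_u$ be independent copies of $\tilde x=\rho-y_1-\dots-y_{D'-1}$, so that $\tilde x^+\sim\mu$. Let $A$ be the largest maximizer in $\Psi_0$ for these values. Then $u\in A$ if and only if $\tilde x_u$ is at least the value $y$ computed from the other users.

Let $y\sim\nu$ be independent of $\tilde x$, and let $\chi$ be the indicator of $\tilde x\ge y$. The Mecke formula for Poisson processes gives the first identity below, and symmetry among the $y_i$ gives the second:
\begin{align*}
\E\Psi_0(\mathbf x)&=\lambda\E[\tilde x\chi]-\E f(|A|),\\
G\,\E\Big(\rho-\sum_{i=1}^Dy_i\Big)^+&=\rho Gq(\nu)-\lambda\E[y\chi].
\end{align*}
Also $\E(x-y)^+=\E[(\tilde x-y)\chi]$. Hence
\begin{equation}\label{eq:U}
U(\mu,\nu)=\rho Gq(\nu)-\E f(|A|).
\end{equation}

Suppose that the neighborhood of $u$ of radius $2\ell$ is a tree. Run the recursion on it with the users at distance $2\ell$ sending i.i.d.\ values from $\mu$, and let $\zeta^\ell_u$ be the probability that $\Sigma\le\rho$ at $u$. If the neighborhood is not a tree, put $\zeta^\ell_u=0$. Since $\mu=\Vm\Cm\mu$, on the limit tree $(\zeta^\ell_u)_{\ell\ge1}$ is a bounded martingale with mean $q(\nu)$. Evaluating $\hat g_{\rho_0}$ at $\zeta^\ell$ gives
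\begin{equation}\label{eq:eval}
0=\Phi(\rho_0)\ge\rho_0Gq(\nu)-\E\hat f(\zeta^\ell_{\partial j}),
\end{equation}
where the expectation is on the limit tree rooted at a slot $j$.

On that tree, let the users at distance $2\ell+1$ from $j$ send i.i.d.\ values from $\mu$. This produces values $\tilde x_u$ and a set $A$ at $j$, distributed as above. Put $\zeta'_u=\Pr(u\in A\mid\text{tree})$. By convexity, $\E\hat f(\zeta')\le\E f(|A|)$.

Seen from $u$, the event $u\in A$ is the event $\Sigma\le\rho$, with the branch through $j$ explored to distance $2\ell+2$ and the other branches to distance $2\ell$. So $\zeta'_u$ is the conditional expectation of $\zeta^{\ell+1}_u$ given this part of the tree, which determines $\zeta^\ell_u$. Therefore
\[
\E\sum_{u}|\zeta'_u-\zeta^\ell_u|\le G\bar d\;\E|\zeta^{\ell+1}-\zeta^\ell|\to0,
\]
where the sum is over the users of $j$ and the last expectation is at a root user. As $\hat f$ is Lipschitz, \eqref{eq:eval} gives $\rho_0Gq(\nu)\le\E f(|A|)$. With \eqref{eq:U} this proves \eqref{eq:energy}. In particular, $\rs\ge\rho_0$.

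\emph{Step 3: The coupled recursion.} Let $A_b$ be the largest maximizer in $\Psi_b(\mathbf x)$. By optimality of $A_0$ and concavity,
\begin{align*}
\sum_{i\in A_0\setminus A_1}x_i&\ge f(|A_0|)-f(|A_0\cap A_1|)\\
&\ge f(|A_0\cup A_1|+1)-f(|A_1|+1),
\end{align*}
so $A_0\subseteq A_1$. The right derivative of $\Psi_b$ in $x_i$ is the indicator of $i\in A_b$. Hence $y(\mathbf x)$ is nonincreasing in each entry. Thus $\Cm$ and $\Vm$ both reverse the stochastic order. Under weak convergence, $\Cm$, $\Vm$ and $U$ are continuous and $q$ is upper semicontinuous.

Fix any $\rho>0$. For $k\in\mathbb Z$ put
\[
\bar\mu_k=\frac1\omega\sum_{i=0}^{\omega-1}\mu_{k-i},\qquad\bar\nu_k=\frac1\omega\sum_{i=0}^{\omega-1}\nu_{k+i}.
\]
On the local limit of the coupled graph, the laws of the values sent by frame $k$ and by group $k$ evolve as
\[
\nu_k\leftarrow\Cm\bar\mu_k\quad(k\in\mathbb Z),\qquad\mu_k\leftarrow\Vm\bar\nu_k\quad(1\le k\le L).
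\]
Initially $\mu_k=\delta_\rho$ for $1\le k\le L$, and $\mu_k=\delta_0$ throughout for all other $k$. The limiting probability that an active user of group $k$ is not $\ell$-resolved is $q(\bar\nu_k)$ after $\ell$ rounds.

Replacing $L$ by $\infty$ can only increase this probability. For $L=\infty$, by induction, the laws $\mu_k$ decrease from round to round and are nondecreasing in $k$. They converge to a solution of the recursion, which we again denote by $(\mu_k,\nu_k)$. As $k\to\infty$, $\mu_k$ increases and $\nu_k$ decreases to a fixed point $(\mu_\infty,\nu_\infty)$. Consequently, for every $L$ and every group,
\begin{equation}\label{eq:unres}
\limsup_{\ell\to\infty}\lim_{N\to\infty}\Pr(\text{not $\ell$-resolved})\le q(\nu_\infty).
\end{equation}

We claim that
\begin{equation}\label{eq:sat}
U(\mu_\infty,\nu_\infty)\ge-\lambda\rho/\omega.
\end{equation}
Write the three terms of the potential as $U=\lambda[\alpha(\mu)+\beta(\nu)-\ip\mu\nu]$, where
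\[
\ip\mu\nu=\E(x-y)^+=\int_0^\rho\mu((s,\rho])\,\nu([0,s])\,ds
\]
is extended bilinearly to signed measures. Appending an entry $x$ to $\mathbf x$ increases $\Psi_0$ by $(x-y(\mathbf x))^+$. So the derivative of $\alpha$ at $\mu$ in a direction $\dot\mu$ of total mass zero is $\ip{\dot\mu}{\Cm\mu}$. By the product rule, the derivative of $\beta$ at $\nu$ in such a direction $\dot\nu$ is $\ip{\Vm\nu}{\dot\nu}$. Integrating along segments and using monotonicity,
\begin{align*}
\alpha(\bar\mu_k)-\alpha(\bar\mu_{k-1})&\ge\ip{\bar\mu_k-\bar\mu_{k-1}}{\nu_{k-1}},\\
\beta(\bar\nu_k)-\beta(\bar\nu_{k-1})&\ge\ip{\mu_{k-1}}{\bar\nu_k-\bar\nu_{k-1}}.
\end{align*}
The second line uses that $\Vm\bar\nu_{k-1}$ dominates $\mu_{k-1}$, which is also true for $k\le1$.

Sum over $k\in\mathbb Z$, using $\alpha(\delta_0)=0$ and $\beta\ge0$. All terms are nonnegative, so the averaging in the first sum can be moved from $\mu$ to $\nu$. This gives
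\begin{multline*}
\alpha(\mu_\infty)+\beta(\nu_\infty)\\
\ge\sum_k\big[\ip{\mu_k-\mu_{k-1}}{\bar\nu_{k-1}}+\ip{\mu_{k-1}}{\bar\nu_k-\bar\nu_{k-1}}\big]\\
=\ip{\mu_\infty}{\nu_\infty}-\sum_k\ip{\mu_k-\mu_{k-1}}{\bar\nu_k-\bar\nu_{k-1}}.
\end{multline*}
Since $\bar\nu_k-\bar\nu_{k-1}=(\nu_{k+\omega-1}-\nu_{k-1})/\omega$, the last sum is at most $\omega^{-1}\int_0^\rho\mu_\infty((s,\rho])\,ds\le\rho/\omega$. This proves \eqref{eq:sat}.

For $\rho<\rho_0$, \eqref{eq:energy} and \eqref{eq:sat} give
\[
q(\nu_\infty)\le\frac{\Lambda'(1)\rho}{\omega(\rho_0-\rho)}.
\]
With \eqref{eq:unres}, part (b) follows once we know that $\rho_0=\rs$.

\emph{Step 4: $\rs\le\rho_0$.} Let $\rho>\rho_0$. We first show that an $\ell$-resolved user lies outside the critical set $S^*$ of the whole graph. Let $\Tr$ be its neighborhood, $F_\Tr$ the sum over the slots of $\Tr$, and $S_0=S^*\cap\Tr$. If $R=S_0\setminus S^*_\Tr$ were nonempty, maximality of $S^*_\Tr$ and submodularity would give
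\begin{align*}
\rho|R|&<F_\Tr(S^*_\Tr\cup R)-F_\Tr(S^*_\Tr)\\
&\le F_\Tr(S_0)-F_\Tr(S_0\setminus R)\le F(S^*)-F(S^*\setminus R).
\end{align*}
This contradicts the optimality of $S^*$. So $S_0\subseteq S^*_\Tr$, and the root is not in $S^*$.

In the coupled graph, $\max_Sg_\rho(S)\le\rho|S^*|$. By \eqref{eq:unres}, its mean is at most $\rho LGN(q(\nu_\infty)+o(1))$. On the other hand, run the iteration of Step~1 on this graph. All but $O(t\omega)$ groups see the uncoupled local limit, so the same mean is at least $N(L\Phi_t-O(t\omega))$. Letting $L\to\infty$ and then $t\to\infty$ gives, for every $\omega$,
\[
q(\nu_\infty)\ge\frac{\Phi(\rho)}{\rho G}>0.
\]
Take a weakly convergent subsequence of $(\mu_\infty,\nu_\infty)$ as $\omega\to\infty$. Its limit is a fixed point. It has $q>0$ by upper semicontinuity and $U\ge0$ by \eqref{eq:sat}. Thus $\rs\le\rho$ for every $\rho>\rho_0$, which completes the proof of Lemma~\ref{lem:graph}.

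\end{document}
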